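\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\fro}{\mathrm{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cat}{Cat}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{coro}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[teo]{Example}
\newtheorem{rmk}{Remark}

\title{Maximal determinants of real Cauchy-like matrices and\\
localization of Cauchy-like transforms: the sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the determinant of a Cauchy-like matrix
$K=[v_iw_j/(x_i-y_j)]$ of order $n$ can be. For nodes on a line or a circle,
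we prove that $|\det K|$ is at most $2^{n-1}$ times the modulus of the largest
term in its expansion, and that this constant is the best one for every $n$. In
particular, $2^{n-1}$ is the supremum of $|\det K|$ over such matrices with
entries bounded by one. It follows that the geometric mean of the column maxima
of an orthogonal or unitary Cauchy-like matrix exceeds $1/2$. This is the
optimal replacement for the constant $1/4$ that Fasino, Furch\`i, Loi and
Serra-Capizzano obtained from the Catalan numbers. Their obstruction to Toeplitz
approximation then extends to bounded Hermitian block symbols whose spectral
measures have all atoms smaller than $1/4$, in place of $1/16$. A $4\times4$
symbol shows that, in the block setting, this threshold cannot be raised.
\end{abstract}

\section{Introduction}\label{sec:intro}

The determinant of a matrix $X$ of order $n$ is a sum of $n!$ terms, the largest
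of which has modulus
\[
  M(X)=\max_{\sigma\in S_n}\prod_{j=1}^n|X_{\sigma(j),j}| .
\]
In general $|\det X|$ exceeds $M(X)$ by a superexponential factor: the ratio is
$n^{n/2}$ for a Hadamard matrix. Cauchy-like matrices behave differently. Here
the name refers to displacement rank one, that is, to the matrices
$K=[v_iw_j/(x_i-y_j)]$ with $2n$ distinct nodes $x_i,y_j$. The orthogonal ones,
characterized in \cite{Fasino}, are the changes of eigenbasis produced by
rank-one modifications of symmetric matrices \cite{BNS}. For them $|\det K|=1$,
so a bound on $|\det K|/M(K)$ forces the presence of many large entries.

This observation is due to Fasino, Furch\`i, Loi and Serra-Capizzano
\cite{FFLS}. For real interlaced nodes they prove that
\begin{equation}\label{eq:catalan}
  |\det K|\le \Cat_n M(K),\qquad
  \Cat_n=\frac1{n+1}\binom{2n}{n}=4^{\,n-o(n)},
\end{equation}
and they deduce that the columns $u_1,\ldots,u_n$ of an orthogonal Cauchy-like
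matrix satisfy $(\prod_k\|u_k\|_\infty)^{1/n}\ge1/4$. Their motivation comes
from preconditioning. Let $\PP_K(X)=K\diag(K^*XK)K^*$ be the matrix nearest to
$X$, in the Frobenius norm, among those diagonalized by $K$, and let $T_n(f)$ be
the Toeplitz matrix with continuous real symbol $f$. The main theorem of
\cite{FFLS} says that every sequence $\{K_n\}$ of orthogonal Cauchy-like
matrices satisfies
\begin{equation}\label{eq:old}
  \liminf_{n\to\infty}\frac1n\|T_n(f)-\PP_{K_n}(T_n(f))\|_\fro^2
  \ge\delta^2\Big(\frac14-\sqrt{Q_f(\delta)}\Big)_+^2,\qquad\delta>0,
\end{equation}
where $Q_f(\delta)$ is the largest fraction of the period on which $f$ stays
within $\delta$ of a constant. Approximation is therefore impossible if every
level set of $f$ has normalized measure less than $1/16$. Both constants, $1/4$
and $1/16$, come from the growth rate in \eqref{eq:catalan}.

Related estimates have a long history in statistical mechanics, since the
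modulus of a Cauchy determinant is the Boltzmann weight of a neutral logarithmic
Coulomb gas. The expansion over permutations is used in \cite{DL,Frohlich}, and
bounds in terms of nearest-neighbor distances are used in \cite{GP}. The exact
exponential factor is not at issue there. We know of no bound on
$|\det K|/M(K)$ that improves on \eqref{eq:catalan}.

Our main result, Theorem~\ref{teo:main}, gives the exact constant. For real
nodes in any order, and more generally for nodes on a line or a circle,
\begin{equation}\label{eq:new}
  |\det K|\le 2^{\,n-1}M(K),
\end{equation}
and for no $n$ can $2^{n-1}$ be lowered, even if $K$ is required to be
orthogonal. This solves Hadamard's maximal determinant problem within this class
of matrices. It also shows that the best constant in the localization estimate
is $1/2$. Accordingly, \eqref{eq:old} holds with $1/2$ in place of $1/4$, also
for complex unitary Cauchy-like matrices and for bounded Hermitian block
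symbols. For block symbols no larger constant is possible. As a by-product,
Gaussian elimination with complete pivoting has growth factor $O(n^{0.7})$ on
Cauchy-like matrices with real nodes.

One might expect equally spaced nodes on a circle to be extremal. They give only
the ratio $(n\sin\frac{\pi}{2n})^n<(\pi/2)^n$. In fact, for $n\ge3$ the supremum
is not attained. It is approached when the nodes collide on many different
scales, and the Haar wavelet matrix is one of the limits. The proof of
\eqref{eq:new} reflects this: an induction covers all configurations that can be
split in two, and a second variation shows that none of the others is a local
maximum.

Section~\ref{sec:cauchy} collects the facts on Cauchy matrices that we need and
constructs the extremal examples. The inequality \eqref{eq:new} is proved in
Section~\ref{sec:det}. Section~\ref{sec:appl} treats localization and Toeplitz
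approximation, and Section~\ref{sec:end} closes with some questions.

\section{Cauchy matrices}\label{sec:cauchy}

We first fix the notation, and then turn to the orthogonal and unitary cases.

\subsection{Signed nodes and matchings}

Given $2n$ distinct complex numbers $x_1,\ldots,x_n,y_1,\ldots,y_n$, let
$C=[1/(x_i-y_j)]$. A \emph{Cauchy-like} matrix is a product $K=D_vCD_w$, where
$D_v=\diag(v)$ and $v,w\in\C^n$. Both $|\det K|$ and $M(K)$ are obtained from
the corresponding quantities for $C$ on multiplying by $\prod_i|v_iw_i|$. Thus,
for nonsingular $K$, their ratio depends only on the nodes. A M\"obius map
$z\mapsto(\alpha z+\beta)/(\gamma z+\delta)$ that is finite at the nodes
multiplies $C_{ij}$ by
$(\gamma x_i+\delta)(\gamma y_j+\delta)/(\alpha\delta-\beta\gamma)$. This is a
scaling of rows and columns, so the ratio is M\"obius invariant.

When the nodes are real we merge them into one set $Z=\{z_1<\cdots<z_{2n}\}$. We
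give $z_a$ the \emph{sign} $q_a=1$ if it is one of the $x_i$, and $q_a=-1$
otherwise. The nodes \emph{interlace} if the signs alternate. A set of signed
nodes is \emph{balanced of order $k$} if it has $k$ nodes of each sign. By
Cauchy's determinant formula,
\[
  \Delta(Z):=|\det C|=\prod_{a<b}|z_a-z_b|^{q_aq_b}.
\]
A \emph{matching} of $Z$ is a partition into pairs of opposite sign. Its weight
is the product of $|z_a-z_b|^{-1}$ over its pairs. The largest weight is
$M(Z):=M(C)$, and the matchings attaining it are \emph{optimal}. We set
\[
  \rho(Z)=\frac{\Delta(Z)}{M(Z)},\qquad
  \Gamma(A,B)=\prod_{z_a\in A,\ z_b\in B}|z_a-z_b|^{q_aq_b}
  \quad\text{for disjoint }A,B\subset Z .
\]
None of these quantities changes when all signs are reversed. If $Z$ is the
disjoint union of nonempty balanced sets $A$ and $B$, then
$\Delta(Z)=\Delta(A)\Delta(B)\Gamma(A,B)$ and $M(Z)\ge M(A)M(B)$. Hence
\begin{equation}\label{eq:disjoint}
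  \rho(Z)\le\rho(A)\,\rho(B)\,\Gamma(A,B).
\end{equation}

We shall use Egerv\'ary's duality theorem for the assignment problem in its
multiplicative form; see, e.g., \cite{ON}.

\begin{teo}\label{teo:dual}
If the square matrix $X$ has no zero entry, there are positive numbers
$t_i,t'_j$ such that $|X_{ij}|\le t_it'_j$ for all $i,j$ and
$\prod_it_it'_i=M(X)$. Consequently, $|X_{ij}|=t_it'_j$ along every permutation
attaining $M(X)$.
\end{teo}

\subsection{Orthogonal Cauchy-like matrices and their limits}

The following characterization is taken from \cite{Fasino}; see also
\cite[Theorem 2.1]{FFLS}.

\begin{teo}\label{teo:fasino}
Let $x,y,v,w$ be real. Then $D_vCD_w$ is orthogonal if and only if the nodes
interlace and, after replacing $(v,w)$ by $(cv,w/c)$ for a suitable $c>0$,
\begin{equation}\label{eq:weights}
  v_i^2=\frac{\prod_j|x_i-y_j|}{\prod_{k\ne i}|x_i-x_k|},\qquad
  w_j^2=\frac{\prod_i|y_j-x_i|}{\prod_{l\ne j}|y_j-y_l|}.
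\end{equation}
\end{teo}

The unitary case is reduced to real nodes by the next lemma. It is a form of a
known fact on normal rank-one perturbations \cite{Ionascu}, and we include the
short proof.

\begin{lemma}\label{lem:circle}
The nodes of a unitary Cauchy-like matrix lie on a line or on a circle.
\end{lemma}

\begin{proof}
Let $n\ge2$. Multiplying $D_xK-KD_y=vw^T$ by $K^{-1}$ on both sides and
transposing, we see that $K^{-T}=\overline K$ is Cauchy-like with the same nodes
as $K$. For $i\ne k$ and $j\ne l$, the cross-ratio
\[
  \frac{(x_i-y_l)(x_k-y_j)}{(x_i-y_j)(x_k-y_l)}=\frac{K_{ij}K_{kl}}{K_{il}K_{kj}}
\]
can thus be computed from $K$ or from $\overline K$, so it is real. Hence
$x_i,x_k,y_j,y_l$ lie on a circle of the Riemann sphere. It follows that all the
$x_i$ lie on the circle through $x_1,y_1,y_2$. This is also the circle through
$x_1,x_2,y_1$, so it contains all the $y_j$.
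\end{proof}

Let $\OO_n$ be the closure of the set of real orthogonal Cauchy-like matrices of
order $n$. It is invariant under transposition and under permutations of rows
and columns. Put
\[
  G=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
\]

\begin{lemma}\label{lem:grow}
Let $W\in\OO_n$, and let $W'$ be either $(I_{n-1}\oplus G)(W\oplus1)$ or
$(W\oplus1)(I_{n-1}\oplus G)$. Then $W'\in\OO_{n+1}$ and $M(W')=M(W)/2$.
\end{lemma}

\begin{proof}
By transposition it is enough to treat the first product. If $r$ is the last row
of $W$ and $W_0$ consists of the other rows, then
\[
  W'=\begin{bmatrix}W_0&0\\ r/\sqrt2&1/\sqrt2\\ r/\sqrt2&-1/\sqrt2\end{bmatrix}.
\]
A nonzero permutation product takes a factor $\pm1/\sqrt2$ from the last column.
The remaining factors form a permutation product of $W$, divided by $\sqrt2$. So
$M(W')=M(W)/2$.

To prove that $W'\in\OO_{n+1}$ we may assume, by continuity, that $W=D_vCD_w$
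with $v,w$ as in \eqref{eq:weights}. Replace $x_n$ by the two row nodes
$x_n+\varepsilon$ and $x_n-\varepsilon$, and add a column node at the old
position $x_n$. For small $\varepsilon>0$ the new nodes interlace. Let
$\tilde v,\tilde w$ be given by \eqref{eq:weights} for the new nodes. With a
suitable choice of signs, as $\varepsilon\to0$,
\[
  \tilde v_i\to v_i\ \ (i<n),\qquad
  \tilde v_n,\tilde v_{n+1}\to \frac{v_n}{\sqrt2},\qquad
  \tilde w_j\to w_j\ \ (j\le n),\qquad
  \tilde w_{n+1}=\frac{\varepsilon}{v_n}.
\]
The resulting orthogonal Cauchy-like matrices converge entrywise to $W'$.
\end{proof}

\begin{exmp}[A five-diagonal limit]\label{ex:cmv}
Start from $W_1=[1]$ and apply the two operations of Lemma~\ref{lem:grow}
alternately. For every $n$ this gives $W_n\in\OO_n$ with $M(W_n)=2^{1-n}$. For
even $n$,
\[
  W_n=(G\oplus\cdots\oplus G)\,(1\oplus G\oplus\cdots\oplus G\oplus1),
\]
which has the five-diagonal pattern of \cite{CMV}. Its first and last columns
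are $(e_1+e_2)/\sqrt2$ and $(e_{n-1}-e_n)/\sqrt2$. The others are
$\psi_2,\ldots,\psi_{n-1}$, where
\begin{equation}\label{eq:psi}
  \psi_{2l}=\tfrac12(e_{2l-1}-e_{2l}+e_{2l+1}+e_{2l+2}),\qquad
  \psi_{2l+1}=\tfrac12(e_{2l-1}-e_{2l}-e_{2l+1}-e_{2l+2}).
\end{equation}
Thus the product of the column maxima is $2^{1-n}$. For odd $n\ge3$, the first
column and the last two have maximum $1/\sqrt2$ and the others have maximum
$1/2$, so the product is $2^{3/2-n}$.
\end{exmp}

\begin{exmp}[The Haar matrix]\label{ex:haar}
Applying the first operation once to each row of a matrix $H_n\in\OO_n$ gives
\[
  H_{2n}=\frac1{\sqrt2}\left[\,H_n\otimes\begin{bmatrix}1\\1\end{bmatrix}\quad
  I_n\otimes\begin{bmatrix}1\\-1\end{bmatrix}\,\right]\in\OO_{2n}.
\]
Starting from $H_1=[1]$, we find that the Haar matrix of order $n=2^p$ is a
limit of orthogonal Cauchy-like matrices. The passage from $H_n$ to $H_{2n}$
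multiplies the product of the column maxima by $2^{-n}$. Therefore this product,
like $M(H_n)$, equals $2^{1-n}$.
\end{exmp}

\section{The determinant inequality}\label{sec:det}

We now show that these examples cannot be improved. In the first two subsections
the nodes are real.

\subsection{Splitting the set of nodes}

The first lemma extends the cross-ratio inequality on which the proof of
\eqref{eq:catalan} in \cite{FFLS} rests. By \emph{cyclic order} we mean
increasing order, continued from $+\infty$ to $-\infty$.

\begin{lemma}\label{lem:dipole}
Let $\alpha<\beta$ be nodes of opposite sign, and let $B$ be a nonempty balanced
set of nodes outside $[\alpha,\beta]$. List $B$ in cyclic order, starting from
$\beta$. If every partial sum of the signs in this list is zero or has the sign
of the node $\beta$, then $\Gamma(\{\alpha,\beta\},B)<1$.
\end{lemma}

\begin{proof}
We may assume that $\beta$ has sign $-1$. Let $t_1,\ldots,t_m$ be the list and
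let $S_1,\ldots,S_m\le0$ be the partial sums, so that $S_1=-1$ and $S_m=0$. The
function $\phi(t)=\log\frac{t-\alpha}{t-\beta}$ strictly decreases as $t$ runs
in cyclic order from $\beta$ to $\alpha$. With $S_0=0$, summation by parts gives
\[
  \log\Gamma(\{\alpha,\beta\},B)=\sum_{k=1}^m(S_k-S_{k-1})\phi(t_k)
  =\sum_{k=1}^{m-1}S_k\big(\phi(t_k)-\phi(t_{k+1})\big)<0.\qedhere
\]
\end{proof}

Nodes that do not interlace can always be split. We use the levels of the
counting function, a standard device for matching problems on the line
\cite{ABKKS}.

\begin{lemma}\label{lem:levels}
If the nodes of $Z$ do not interlace, then $Z$ is the disjoint union of nonempty
balanced sets $A,B$ with $\rho(Z)<\rho(A)\rho(B)$.
\end{lemma}

\begin{proof}
For $t\notin Z$ let $\nu_Z(t)$ be the sum of the signs of the nodes of $Z$ to
the left of $t$. Reversing all signs if necessary, we may assume that
$H=\max\nu_Z\ge1$. Each gap $(z_a,z_{a+1})$ on which $\nu_Z=H$ has $q_a=1$ and
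$q_{a+1}=-1$. Let $A$ be the set of endpoints of these gaps, and let
$B=Z\setminus A$. Both sets are balanced. Since the nodes of $A$ interlace, $B$
is not empty.

We have $\nu_B=\min\{\nu_Z,H-1\}$. If $(\alpha,\beta)$ is one of the chosen
gaps, the partial sums in Lemma~\ref{lem:dipole} are values of $\nu_B-(H-1)$, so
they are nonpositive. Multiplying over the chosen gaps gives $\Gamma(A,B)<1$,
and \eqref{eq:disjoint} applies.
\end{proof}

Now let the nodes interlace, and read indices modulo $2n$. A pair $(a,b)$ with
$1\le a<b\le2n$ is a \emph{chord} if $b-a$ is odd and $3\le b-a\le2n-3$. In other
words, a chord joins nodes of opposite sign that are not cyclic neighbors. It
determines the balanced sets
\begin{equation}\label{eq:sides}
  A=\{z_a,\ldots,z_b\},\qquad B=\{z_b,\ldots,z_{2n},z_1,\ldots,z_a\},
\end{equation}
which overlap in $z_a$ and $z_b$. Their orders are smaller than $n$ and add up
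to $n+1$. Thanks to the overlap, the bounds $2^{k-1}$ for the two orders $k$
multiply exactly to $2^{n-1}$.

\begin{lemma}\label{lem:chord}
Let the nodes interlace and let $(a,b)$ be a chord. With $A,B$ as in
\eqref{eq:sides},
\begin{equation}\label{eq:kappa}
  \rho(Z)<\kappa\,\rho(A)\rho(B),\qquad
  \kappa=\frac{|z_a-z_b|\,M(A)M(B)}{M(Z)} .
\end{equation}
If the chord belongs to an optimal matching of $Z$, then $\kappa\le1$.
\end{lemma}

\begin{proof}
Let $A'$ and $B'$ be obtained from $A$ and $B$ by removing $z_a$ and $z_b$. Both
are nonempty, and
\[
  \Delta(Z)=|z_a-z_b|\,\Delta(A)\Delta(B)\,\Gamma(A',B').
\]
Divide $A'$ into the pairs $\{z_{a+1},z_{a+2}\},\ldots,\{z_{b-2},z_{b-1}\}$. The
right end of each pair has sign $q_{b-1}$. Seen from that end, $B'$ is an
alternating list whose first sign is $q_{b+1}=q_{b-1}$. Lemma~\ref{lem:dipole}
gives $\Gamma(A',B')<1$, which proves \eqref{eq:kappa}.

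By Theorem~\ref{teo:dual} there are positive numbers $t_1,\ldots,t_{2n}$, with
product $M(Z)$, such that $|z_i-z_j|^{-1}\le t_it_j$ whenever $q_i\ne q_j$.
Hence
\[
  M(A)M(B)\le\prod_{z_i\in A}t_i\prod_{z_j\in B}t_j=t_at_b\,M(Z).
\]
If $(a,b)$ belongs to an optimal matching, then $t_at_b=|z_a-z_b|^{-1}$, and so
$\kappa\le1$.
\end{proof}

The same splitting controls collisions of nodes.

\begin{lemma}\label{lem:collide}
Let $n\ge3$, and suppose that $\rho\le2^{k-1}$ on all balanced sets of order
$k$, for $1\le k<n$. Consider a convergent sequence of interlaced configurations
$Z$ of order $n$, with $z_1=0$, $z_{2n-1}=1$ and $z_{2n}=2$. If two nodes have
the same limit, then $\limsup\rho(Z)\le2^{n-1}$.
\end{lemma}

\begin{proof}
Let $J=\{z_a,\ldots,z_{b-1}\}$ consist of all the nodes that tend to this common
limit. It omits $z_{2n}$ and at least one of $z_1,z_{2n-1}$, so
$2\le b-a\le2n-2$. Along the sequence,
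\begin{equation}\label{eq:far}
  \frac{|z_i-z_k|}{|z_j-z_k|}\to1\qquad\text{for }z_i,z_j\in J,\ z_k\notin J .
\end{equation}
If $b-a$ is even, then $J$ is balanced and \eqref{eq:far} gives
$\Gamma(J,Z\setminus J)\to1$. By \eqref{eq:disjoint},
$\limsup\rho(Z)\le2^{n-2}$.

If $b-a$ is odd, then $(a,b)$ is a chord, with $A=J\cup\{z_b\}$ and
$B=(Z\setminus J)\cup\{z_a\}$. An optimal matching of $A$ pairs $z_b$ with some
$z_i\in J$, and an optimal matching of $B$ pairs $z_a$ with some $z_k\notin J$.
Take the pairs of both matchings, and replace these two by the single pair
$\{z_i,z_k\}$. The result is a matching of $Z$, so
\[
  M(Z)\ge M(A)M(B)\,\frac{|z_i-z_b|\,|z_a-z_k|}{|z_i-z_k|},
  \qquad\text{that is,}\qquad
  \kappa\le\frac{|z_a-z_b|}{|z_i-z_b|}\cdot\frac{|z_i-z_k|}{|z_a-z_k|}.
\]
There are finitely many choices of $i$ and $k$, so \eqref{eq:far} gives
$\limsup\kappa\le1$. The claim follows from \eqref{eq:kappa}.
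\end{proof}

\subsection{A second variation argument}

Only two matchings of interlaced nodes contain no chord, namely
\[
  \{z_1,z_2\},\ldots,\{z_{2n-1},z_{2n}\}
  \qquad\text{and}\qquad
  \{z_2,z_3\},\ldots,\{z_{2n},z_1\}.
\]
If no other matching is optimal, Lemma~\ref{lem:chord} does not control
$\kappa$. We do not estimate $\rho$ at such a configuration. Instead we show
that $\rho$ can be increased. The point is that the first order conditions turn
the diagonal entries of the relevant Hessian into sums of squares.

\begin{lemma}\label{lem:variation}
Let $n\ge3$ and $q_a=(-1)^{a-1}$. If no optimal matching of
$z=(z_1,\ldots,z_{2n})$ contains a chord, then $z$ is not a local maximum of
$\rho$ on the open set $\{z_1<\cdots<z_{2n}\}$.
\end{lemma}

\begin{proof}
Suppose that it is. In a neighborhood of $z$ we have
$\log\rho=\min\{\Phi_1,\Phi_2\}$, where
\[
  \Phi_1=\log\Delta+\sum_{a\text{ odd}}\log|z_{a+1}-z_a|,\qquad
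  \Phi_2=\log\Delta+\sum_{a\text{ even}}\log|z_{a+1}-z_a| .
\]
For a fixed index $a$ put $s_b=1/(z_a-z_b)$, $b\ne a$. These numbers increase in
cyclic order: $s_{a+1}<s_{a+2}<\cdots<s_{a-1}$. In particular,
\[
  h_a:=\frac1{z_a-z_{a-1}}-\frac1{z_a-z_{a+1}}>0,
  \qquad\text{and}\qquad
  \partial_a(\Phi_1-\Phi_2)=(-1)^ah_a .
\]
We claim that there is $\mu\in\R$ such that $L=(1-\mu)\Phi_1+\mu\Phi_2$
satisfies, at $z$,
\begin{equation}\label{eq:lagrange}
  \nabla L=0,\qquad
  \xi^T(\nabla^2L)\,\xi\le0\quad\text{whenever }\sum_a(-1)^ah_a\xi_a=0 .
\end{equation}
If $\Phi_1(z)\ne\Phi_2(z)$, the smaller of the two functions has an
unconstrained local maximum at $z$, and we take $\mu=0$ or $\mu=1$. Otherwise
$z$ is a local maximum of $\Phi_1$ on the regular hypersurface $\Phi_1=\Phi_2$,
and \eqref{eq:lagrange} expresses the Lagrange conditions of first and second
order.

Set $\mu_a=1-\mu$ for odd $a$ and $\mu_a=\mu$ for even $a$, so that
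$\mu_{a-1}+\mu_a=1$. Then
\[
  L=\sum_{\{a,b\}}c_{ab}\log|z_a-z_b|,
\]
where the sum runs over unordered pairs, $c_{a,a+1}=q_aq_{a+1}+\mu_a$, and
$c_{ab}=q_aq_b$ if $a,b$ are not cyclic neighbors. The equation $\partial_aL=0$
reads
\begin{equation}\label{eq:critical}
  s_{a+1}-s_{a+2}+\cdots-s_{a-2}+s_{a-1}=\mu_as_{a+1}+\mu_{a-1}s_{a-1}.
\end{equation}

\emph{Step 1: a small off-diagonal entry.}
Take $a=2n$ and put $g_b=(s_{b+1}-s_b)/h_{2n}$ for $1\le b\le2n-2$. These
numbers are positive and add up to one. By \eqref{eq:critical},
\begin{equation}\label{eq:gaps}
  \sum_{b\text{ even}}g_b=1-\mu,\qquad\sum_{b\text{ odd}}g_b=\mu .
\end{equation}
In particular $0<\mu<1$. For $2\le b\le2n-2$, apply the identity
\[
  \frac1{s_b-s_k}=\frac{(z_{2n}-z_b)^2}{z_b-z_k}+(z_{2n}-z_b)
\]
with $k=b-1$ and $k=b+1$, and subtract. This gives
$1/g_{b-1}+1/g_b=h_{2n}h_b(z_{2n}-z_b)^2$. Therefore
\[
  \tau_b:=\frac1{h_{2n}h_b(z_{2n}-z_b)^2}=\frac{g_{b-1}g_b}{g_{b-1}+g_b}
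  \le(1-\mu)^2g_{b-1}+\mu^2g_b ,
\]
where the inequality holds because the last fraction is the minimum of
$(1-\theta)^2g_{b-1}+\theta^2g_b$ over $\theta\in\R$. Summing over
$b=2,4,\ldots,2n-2$ and using \eqref{eq:gaps}, we get
$\sum\tau_b\le\mu(1-\mu)$. The sum has $n-1\ge2$ terms. So there is an even
index $m\le2n-2$ with
\begin{equation}\label{eq:off}
  2\tau_m\le\mu(1-\mu).
\end{equation}

\emph{Step 2: all diagonal entries are large.}
Let $a$ be arbitrary again. We have $\partial_a^2L=-\sum_{b\ne a}c_{ab}s_b^2$
and $s_b-s_k=(z_b-z_k)s_bs_k$. Since the gradient vanishes,
\[
  0=\sum_{b\ne a}s_b\,\partial_bL
   =-\sum_{b\ne a}c_{ab}s_b^2+\sum_{\{b,k\}\not\ni a}c_{bk}\frac{s_b-s_k}{z_b-z_k}
   =\partial_a^2L+\sum_{\{b,k\}\not\ni a}c_{bk}s_bs_k .
\]
Inserting the values of $c_{bk}$ and completing the squares, we obtain
\begin{align*}
  2\,\partial_a^2L
  &=\sum_{b\ne a}s_b^2-\Big(\sum_{b\ne a}q_bs_b\Big)^2
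    -2\sum_{b\ne a-1,a}\mu_bs_bs_{b+1}\\
  &=\sum_{b\ne a-1,a}\mu_b(s_{b+1}-s_b)^2+\mu_as_{a+1}^2+\mu_{a-1}s_{a-1}^2
    -\Big(\sum_{b\ne a}q_bs_b\Big)^2 .
\end{align*}
By \eqref{eq:critical}, the last square equals
$(\mu_as_{a+1}+\mu_{a-1}s_{a-1})^2$. As $\mu_a+\mu_{a-1}=1$ and $0<\mu<1$, it
follows that
\begin{equation}\label{eq:diag}
  2\,\partial_a^2L=\sum_{b\ne a-1,a}\mu_b(s_{b+1}-s_b)^2+\mu(1-\mu)h_a^2
  >\mu(1-\mu)h_a^2 .
\end{equation}

\emph{Step 3: conclusion.}
Let $\xi=e_{2n}/h_{2n}-e_m/h_m$. Both indices are even, so $\xi$ is admissible
in \eqref{eq:lagrange}. For the same reason $c_{m,2n}=1$, so that
$\partial_m\partial_{2n}L=(z_{2n}-z_m)^{-2}$. By \eqref{eq:diag} and
\eqref{eq:off},
\[
  \xi^T(\nabla^2L)\,\xi
  =\frac{\partial_{2n}^2L}{h_{2n}^2}+\frac{\partial_m^2L}{h_m^2}-2\tau_m
  >\mu(1-\mu)-2\tau_m\ge0 .
\]
This contradicts \eqref{eq:lagrange}.
\end{proof}

\subsection{The sharp bound}

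\begin{teo}\label{teo:main}
Let $K$ be a Cauchy-like matrix of order $n$ whose nodes lie on a line or on a
circle. Then
\[
  |\det K|\le2^{\,n-1}M(K),
\]
and the inequality is strict if $n\ge3$ and $K$ is nonsingular. For every $n$
the constant $2^{n-1}$ is the smallest possible, even for real orthogonal $K$.
\end{teo}

\begin{proof}
The last assertion follows from Example~\ref{ex:cmv} and the continuity of $M$.
For the inequality we may assume that $K$ is nonsingular and, by M\"obius
invariance, that the nodes are real. We prove $\rho(Z)\le2^{n-1}$ by induction
on $n$. For $n\le2$ the determinant has $2^{n-1}$ terms, so let $n\ge3$.

If the nodes do not interlace, Lemma~\ref{lem:levels} and the induction
hypothesis give $\rho(Z)<2^{n-2}$. If they interlace and some optimal matching
contains a chord, Lemma~\ref{lem:chord} gives $\rho(Z)<2^{n-1}$. Together with
Lemma~\ref{lem:variation}, this shows that
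\begin{equation}\label{eq:nomax}
  \text{no interlaced configuration with $\rho\ge2^{n-1}$ is a local maximum of $\rho$.}
\end{equation}

Let $R\le\infty$ be the supremum of $\rho$ over interlaced configurations of
order $n$, and suppose that $R>2^{n-1}$. Choose a sequence of configurations
along which $\rho\to R$. To each of them apply the real M\"obius map that sends
$z_1,z_{2n-1},z_{2n}$ to $0,1,2$. This map preserves the cyclic order, so it
sends the other nodes increasingly into $(0,1)$, and it does not change $\rho$.
Pass to a convergent subsequence. By Lemma~\ref{lem:collide} the limit nodes are
distinct. By continuity, $\rho$ attains the value $R$ at the limit, contrary to
\eqref{eq:nomax}.

Hence $R\le2^{n-1}$. A configuration with $\rho=2^{n-1}$ would now be a maximum
of $\rho$, which \eqref{eq:nomax} also excludes.
\end{proof}

\begin{coro}\label{cor:hadamard}
Among the Cauchy-like matrices of order $n$ with real nodes and entries of
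modulus at most one, the supremum of $|\det K|$ is $2^{n-1}$.
\end{coro}

\begin{proof}
For such matrices $M(K)\le1$. Conversely, by Theorem~\ref{teo:dual}, any Cauchy
matrix can be scaled so that its entries are bounded by one and $M(K)=1$. Then
$|\det K|=\rho(Z)$.
\end{proof}

Gaussian elimination with complete pivoting is the basis of accurate algorithms
for Cauchy-like matrices \cite{Demmel}. Its growth factor is the ratio between
the moduli of the largest pivot and of the first one. For general matrices it
can be superpolynomial in $n$ \cite{SU}. Wilkinson's argument \cite{Wilkinson},
with Corollary~\ref{cor:hadamard} in place of Hadamard's inequality, gives a
sublinear bound.

\begin{coro}
For a nonsingular Cauchy-like matrix of order $n\ge2$ with real nodes, the
growth factor under complete pivoting is at most
$2^{1+1/2+\cdots+1/(n-1)}\le2(n-1)^{\log2}$, where $\log 2=0.693\ldots$
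\end{coro}

\begin{proof}
Permute the matrix so that no exchanges are needed. Its leading principal
submatrices are again completely pivoted and Cauchy-like, so it suffices to
bound the last pivot. The Schur complement of order $k$ is Cauchy-like with the
remaining nodes \cite{GKO}. Let $p_k$ be the modulus of its pivot, so that
$p_1\cdots p_k\le2^{k-1}p_k^k$ by Corollary~\ref{cor:hadamard}. With
$\gamma_k=(p_1\cdots p_k)^{1/k}$, this says that $p_k\ge\gamma_{k-1}/2$ for
$k\ge2$, and hence $\gamma_k\ge2^{-1/k}\gamma_{k-1}$. Therefore
$p_n\ge\gamma_{n-1}/2\ge2^{-1-1/2-\cdots-1/(n-1)}p_1$.
\end{proof}

\section{Localization and Toeplitz approximation}\label{sec:appl}

We return to the setting of \cite{FFLS}, now allowing complex nodes and complex
scalings.

\subsection{The columns of a unitary Cauchy-like matrix}

\begin{teo}\label{teo:loc}
Let $K=[u_1\ \cdots\ u_n]$ be a unitary Cauchy-like matrix. Then
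\begin{equation}\label{eq:loc}
  \prod_{k=1}^n\|u_k\|_\infty\ge M(K)\ge2^{1-n}.
\end{equation}
The infimum of the left-hand side over real orthogonal Cauchy-like matrices
equals $2^{1-n}$ for even $n$, and is at most $2^{3/2-n}$ for odd $n$. The
infima of the geometric mean and of the arithmetic mean of the numbers
$\|u_k\|_\infty$ both tend to $1/2$ as $n\to\infty$.
\end{teo}

\begin{proof}
Since $|\det K|=1$, \eqref{eq:loc} follows from Lemma~\ref{lem:circle} and
Theorem~\ref{teo:main}. In particular both means exceed $1/2$. The upper bounds
come from Example~\ref{ex:cmv}, in which all but at most three columns have
maximum $1/2$.
\end{proof}

The second inequality in \eqref{eq:loc} is a perturbation bound for eigenvectors
that involves neither the size of the perturbation nor the spectral gaps.

\begin{coro}
Let $X$ and $Y$ be normal matrices of order $n$ with no common eigenvalue, and
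let $X-Y$ have rank one. Their orthonormal eigenvectors $a_1,\ldots,a_n$ and
$b_1,\ldots,b_n$ can be numbered so that $\prod_k|a_k^*b_k|\ge2^{1-n}$. For
every $n$ the constant is optimal, even for real symmetric matrices.
\end{coro}

\begin{proof}
An eigenspace of dimension at least two would meet the kernel of $X-Y$
nontrivially and produce a common eigenvalue. So the $2n$ eigenvalues $x_i,y_j$
are distinct. The unitary matrix $K=[a_i^*b_j]$ satisfies
$(x_i-y_j)K_{ij}=a_i^*(X-Y)b_j$, hence it is Cauchy-like and \eqref{eq:loc}
applies. Conversely, every orthogonal Cauchy-like matrix $K$ arises in this way
from $X=D_x$ and $Y=KD_yK^T$.
\end{proof}

\begin{rmk}
Theorem~\ref{teo:main} does not require interlacing, so it applies to all minors
of a unitary Cauchy-like matrix. For any set $S$ of $k$ columns, the
Cauchy--Binet formula gives
\[
  1\le\binom nk4^{k-1}\prod_{j\in S}\|u_j\|_\infty^2 .
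\]
Since $\binom nk\le(\mathrm{e}n/k)^k$, at most $4\mathrm{e}\,t^2n$ columns
satisfy $\|u_j\|_\infty\le t$. The order $t^2n$ is correct: the Haar matrix of
Example~\ref{ex:haar} has $2t^2n$ such columns for $t^2=1/2,1/4,\ldots,1/n$.
\end{rmk}

\subsection{The approximation obstruction for block Toeplitz sequences}

Let $F$ be a bounded measurable function on $[0,2\pi]$ whose values are
Hermitian $d\times d$ matrices, and let $F_\ell$ be its Fourier coefficients.
The block Toeplitz matrix $T_N(F)=[F_{j-k}]_{j,k=1}^N$ has order $n=dN$. It is
the compression to the coordinates $1,\ldots,n$ of the self-adjoint Laurent
operator $\LL=[F_{j-k}]_{j,k\in\Z}$ on $\ell^2(\Z)$. If $j\equiv l\pmod d$ and
$1\le l\le d$, the spectral measure of $\LL$ at $e_j$ is
\[
  m_{F,l}(B)=\frac1{2\pi}\int_0^{2\pi}\big(\chi_B(F(t))\big)_{ll}\,\mathrm{d}t,
\]
where $\chi_B$ is the indicator function of the Borel set $B\subset\R$. Put
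\[
  Q_F(\delta)=\max_{1\le l\le d}\ \sup_{a\in\R}\ m_{F,l}([a-\delta,a+\delta]).
\]
For $d=1$ this is the quantity in \eqref{eq:old}. The next theorem is deduced
from Theorem~\ref{teo:loc} by the argument of \cite{FFLS}, written in terms of
spectral projections.

\begin{teo}\label{teo:toeplitz}
Let $F$ be as above and, for $n=dN$, let $K_n$ be a unitary Cauchy-like matrix
of order $n$. For every $\delta>0$,
\begin{equation}\label{eq:obstruction}
  \liminf_{N\to\infty}\frac1n\|T_N(F)-\PP_{K_n}(T_N(F))\|_\fro^2
  \ge\delta^2\Big(\frac12-\sqrt{Q_F(\delta)}\Big)_+^2 .
\end{equation}
In particular, the lower limit is positive if every atom of the measures
$m_{F,l}$ has mass less than $1/4$.
\end{teo}

\begin{proof}
Let $E_n$ be the Frobenius norm in \eqref{eq:obstruction}. Extend the columns
$u_k$ of $K_n$ by zero to vectors of $\ell^2(\Z)$, and set
$\lambda_k=u_k^*\LL u_k$ and $r_k=\|(\LL-\lambda_k)u_k\|_2$. Separating the
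coordinates $1,\ldots,n$ from the others, we find
\[
  \sum_{k=1}^nr_k^2=E_n^2+\sum_{\ell\in\Z}\min\{|\ell|,N\}\,\|F_\ell\|_\fro^2
  =E_n^2+o(n),
\]
because $\sum_\ell\|F_\ell\|_\fro^2<\infty$. Let $\Pi_k$ be the spectral
projection of $\LL$ for the interval $[\lambda_k-\delta,\lambda_k+\delta]$. For
every $j$,
\begin{equation}\label{eq:entry}
  |e_j^*u_k|\le\|\Pi_ke_j\|_2+\|(I-\Pi_k)u_k\|_2\le\|\Pi_ke_j\|_2+r_k/\delta,
\end{equation}
and $\|\Pi_ke_j\|_2^2\le Q_F(\delta)$. Theorem~\ref{teo:loc} and the
Cauchy--Schwarz inequality now give
\[
  \frac12\le\frac1n\sum_{k=1}^n\|u_k\|_\infty
  \le\sqrt{Q_F(\delta)}+\frac1\delta\sqrt{\frac{E_n^2}{n}+o(1)},
\]
which proves \eqref{eq:obstruction}. Finally, the concentration function of a
probability measure decreases to the mass of its largest atom (zero if there is
none) as $\delta\to0$. Under the last hypothesis we therefore have
$Q_F(\delta)<1/4$ for small $\delta$.
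\end{proof}

\begin{exmp}[The cosine symbol]
It is computed in \cite{FFLS} that
$Q_{\cos}(\delta)=\frac2\pi\arcsin\sqrt\delta$ for $0<\delta\le1$. The choice
$\delta=\sin^2(2\pi/25)$ in \eqref{eq:obstruction} yields the lower bound
$\sin^4(2\pi/25)/100\approx3.8\cdot10^{-5}$. The bound given in \cite{FFLS} is
about $3.9\cdot10^{-8}$.
\end{exmp}

We do not claim that the constants of Theorem~\ref{teo:toeplitz} are optimal for
scalar symbols. For block symbols they are.

\begin{teo}\label{teo:example}
There is a Hermitian $4\times4$ trigonometric polynomial $F$ for which every
$m_{F,l}$ is the uniform distribution on $\{0,1,2,3\}$, and there are real
orthogonal Cauchy-like matrices $K_n$, $n=4N$, such that
\[
  \|T_N(F)-\PP_{K_n}(T_N(F))\|_\fro\to0 .
\]
Hence neither the constant $1/2$ nor the threshold $1/4$ in
Theorem~\ref{teo:toeplitz} can be increased.
\end{teo}

\begin{proof}
The vectors $\psi_k$, $k\in\Z$, defined by \eqref{eq:psi} form an orthonormal
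basis of $\ell^2(\Z)$, because they are the columns of a product of two doubly
infinite direct sums of copies of $G$. Define $\LL\psi_k=\lambda_k\psi_k$, where
$\lambda_k\in\{0,1,2,3\}$ is the residue of $k$ modulo $4$. This operator is
real, symmetric and banded, and it commutes with the shift by four places. So it
is the Laurent operator of a Hermitian $4\times4$ trigonometric polynomial $F$.
Each $e_j$ is a combination of four consecutive vectors $\psi_k$ with
coefficients $\pm1/2$. This proves the assertion on $m_{F,l}$, and shows that
$Q_F(\delta)=1/4$ for $\delta<1/2$.

The columns of the matrix $W_n$ in Example~\ref{ex:cmv} are
\[
  \frac{\psi_0-\psi_1}{\sqrt2},\quad\psi_2,\quad\ldots,\quad\psi_{n-1},\quad
  \frac{\psi_n+\psi_{n+1}}{\sqrt2}.
\]
Different columns involve disjoint sets of eigenvectors of $\LL$. Hence
$W_n^TT_N(F)W_n$ is diagonal, that is, $\PP_{W_n}(T_N(F))=T_N(F)$. Since
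$W_n\in\OO_n$ and $\PP_K$ depends continuously on $K$, we can choose an
orthogonal Cauchy-like matrix $K_n$ for which the error is less than $1/n$.
\end{proof}

\begin{rmk}
It is asked in \cite{FFLS} how one can tell in advance which matrices a Cauchy
algebra approximates. The bound on $M(K)$ gives a necessary condition that
requires no Toeplitz structure. For a Hermitian matrix $X$ of order $n$, let
$\omega_j=\sup_a(\chi_{[a-\delta,a+\delta]}(X))_{jj}$. Apply \eqref{eq:entry},
with $X$ in place of $\LL$, to the entries of a permutation attaining $M(K)$,
and average. For every unitary Cauchy-like matrix $K$ this yields
\[
  \frac1n\|X-\PP_K(X)\|_\fro^2\ge
  \delta^2\Big(\frac12-\frac1n\sum_{j=1}^n\sqrt{\omega_j}\Big)_+^2 .
\]
\end{rmk}

\section{Conclusion}\label{sec:end}

For nodes on a line or a circle, the Catalan number in \eqref{eq:catalan} can be
replaced by $2^{n-1}$ and by nothing smaller. This fixes at $1/2$ the
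localization constant of orthogonal and unitary Cauchy-like transforms, and at
$1/4$ the threshold for the atoms in the resulting obstruction for block
Toeplitz sequences. We have not been able to settle the following questions.
\begin{itemize}
\item Does Theorem~\ref{teo:main} hold for arbitrary complex nodes? Both the
splitting lemmas and the second variation use the cyclic order.
\item What is the infimum of $\prod_k\|u_k\|_\infty$ for odd $n\ge3$?
Theorem~\ref{teo:loc} determines it within a factor $\sqrt2$.
\item How small can the largest entry of an orthogonal Cauchy-like matrix be? It
exceeds $1/2$, but our extremal examples contain entries of modulus $1/\sqrt2$.
Equally spaced nodes on a circle give $1/(n\sin\frac\pi{2n})$, which tends to
$2/\pi$. Is this the minimum?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABKKS}
A.~Aggarwal, A.~Bar-Noy, S.~Khuller, D.~Kravets, B.~Schieber,
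Efficient minimum cost matching and transportation using the quadrangle
inequality, J. Algorithms 19 (1995), 116--143.

\bibitem{BNS}
J.~R.~Bunch, C.~P.~Nielsen, D.~C.~Sorensen,
Rank-one modification of the symmetric eigenproblem,
Numer. Math. 31 (1978), 31--48.

\bibitem{CMV}
M.~J.~Cantero, L.~Moral, L.~Vel\'azquez,
Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle,
Linear Algebra Appl. 362 (2003), 29--56.

\bibitem{Demmel}
J.~Demmel,
Accurate singular value decompositions of structured matrices,
SIAM J. Matrix Anal. Appl. 21 (1999), 562--580.

\bibitem{DL}
C.~Deutsch, M.~Lavaud,
Equilibrium properties of a two-dimensional Coulomb gas,
Phys. Rev. A 9 (1974), 2598--2616.

\bibitem{Fasino}
D.~Fasino,
Orthogonal Cauchy-like matrices,
Numer. Algorithms 92 (2023), 619--637.

\bibitem{FFLS}
D.~Fasino, D.~Furch\`i, V.~Loi, S.~Serra-Capizzano,
Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz
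approximation: a negative result, arXiv:2610.16723 (2026).

\bibitem{Frohlich}
J.~Fr\"ohlich,
Classical and quantum statistical mechanics in one and two dimensions:
two-component Yukawa and Coulomb systems,
Comm. Math. Phys. 47 (1976), 233--268.

\bibitem{GKO}
I.~Gohberg, T.~Kailath, V.~Olshevsky,
Fast Gaussian elimination with partial pivoting for matrices with displacement
structure, Math. Comp. 64 (1995), 1557--1576.

\bibitem{GP}
J.~Gunson, L.~S.~Panta,
Two-dimensional neutral Coulomb gas,
Comm. Math. Phys. 52 (1977), 295--304.

\bibitem{Ionascu}
E.~J.~Ionascu,
Rank-one perturbations of diagonal operators,
Integral Equations Operator Theory 39 (2001), 421--440.

\bibitem{ON}
M.~Olschowka, A.~Neumaier,
A new pivoting strategy for Gaussian elimination,
Linear Algebra Appl. 240 (1996), 131--151.

\bibitem{SU}
R.~Shah, J.~Urschel,
Entry growth in Gaussian elimination, arXiv:2608.19189 (2026).

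\bibitem{Wilkinson}
J.~H.~Wilkinson,
Error analysis of direct methods of matrix inversion,
J. ACM 8 (1961), 281--330.

\end{thebibliography}

\end{document}
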